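\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{claim}[proposition]{Claim}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{The Stage Bound Disturbance Attenuation Regulator:\\
A Counterexample and a Short Proof of a Corrected Finite Horizon Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

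\begin{abstract}
This paper reexamines the finite horizon stage bound disturbance attenuation regulator (StDAR), a linear quadratic game with a separate norm bound on each disturbance vector. The main theorem of Mannini and Rawlings states that a convex program over Riccati multipliers gives the value and the optimal policies of this game. That theorem is false as stated. A two-state, two-stage example meets all of its assumptions and contradicts its formulas for the cost, the control, and the disturbance.

We prove a corrected theorem from one completion of squares, with no minimax or strong duality theorem. Besides the usual sign conditions on the weights, it assumes only that the disturbance enters in the range of the input matrix. The convex program exactly solves the game in which the stage bounds hold in mean square. For the original game it gives an upper bound that is at most $\pi/2$ times the value, and no smaller constant works for all systems and horizons. We also give a necessary and sufficient condition for the upper bound to be exact. Under the original assumptions, the condition holds for scalar systems, for a single stage, and when the optimal multipliers are strictly feasible.
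\end{abstract}

\section{Introduction}
\label{sec:intro}

In the stage bound disturbance attenuation regulator (StDAR), a controller and a disturbance take turns acting on a linear system. The controller minimizes a quadratic cost, and the disturbance maximizes it subject to a norm bound at every step. Mannini and Rawlings \cite[Proposition~7]{MR} attach a multiplier to each bound, run a Riccati recursion, and minimize over the multipliers. They assert that this solves the game from every initial state. Their proof exchanges a maximum over the current disturbance with a minimum over the later multipliers. The exchange is invalid and the assertion is false, so it has no proof at full strength. Our purpose is to show this and to prove, by a short argument, what the construction does achieve.

Related formulas are known to be exact when the adversary chooses a probability distribution. The closest result is that of Falconi, Ferrante, and Zorzi \cite{FFZ}, who bound a relative entropy at each stage. They obtain a Riccati recursion with one multiplier per stage and an objective with log-determinant terms, in the tradition of Jacobson's risk-sensitive control \cite{Jac}. Gattami \cite{Gat} treats linear quadratic control under second moment constraints, and Ta\c{s}kesen et al.\ \cite{TIKK} prove that linear policies are optimal in a distributionally robust problem.

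For hard bounds, Bertsimas, Iancu, and Parrilo \cite{BIP} show that affine policies are optimal for scalar minmax problems with convex state costs and linear control costs. Hadjiyiannis, Goulart, and Kuhn \cite{HGK} use duality to estimate the loss from affine policies in a given instance. The constant $\pi/2$ comes from the positive semidefinite Grothendieck inequality \cite{Gro,Rie}, known in optimization through Nesterov \cite{Nes}. We borrow Rietz's Gaussian projection argument and Grothendieck's extremal example; see Alon and Naor \cite{AN} for both. What we add to that argument is that the projection respects causality, so it applies against every nonlinear feedback.

Under the assumptions of \cite{MR}, we establish:
\begin{itemize}
\item a counterexample that can be checked by hand
\item exactness of the proposed cost and control when the stage bounds are imposed in mean square
\item a sharp factor $\pi/2$ for the original bounds, and a characterization of the instances in which the proposed cost is exact.
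\end{itemize}

Section~\ref{sec:setup} states the problem and the claim of \cite{MR}. Section~\ref{sec:sol} gives the counterexample and the corrected results. Section~\ref{sec:ex} contains further examples, and Section~\ref{sec:end} a summary. The appendix holds the full proofs, which use no result of \cite{MR}. We do not address the steady-state part of that paper.

\textit{Notation:} A prime denotes transposition, $|\cdot|$ the Euclidean norm or the matrix norm it induces, $M^\dagger$ the pseudoinverse, and $\mathcal R(M)$ the range. The orders $\succeq$ and $\succ$ are the semidefinite and definite ones. We write $\E$ for expectation and $\partial_j$ for $\partial/\partial\lambda_j$. Unmarked sums over $k$ run from $0$ to $N-1$.

\section{StDAR Set Up}
\label{sec:setup}

The system and cost are
\begin{gather*}
x^+=Ax+Bu+Gw,\qquad x\in\R^n,\ u\in\R^m,\ w\in\R^q,\\
J(x_0,\bu,\bw)=\sum_k c(x_k,u_k)+x_N'P_fx_N,\qquad c(x,u)=x'Qx+u'Ru,
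\end{gather*}
with $Q\succeq0$, $P_f\succeq0$, and $R\succ0$. Given numbers $\alpha_k>0$, a sequence $\bw=(w_0,\dots,w_{N-1})$ is \emph{admissible} if $|w_k|^2\le\alpha_k$ for all $k$. The normalized cost of \cite{MR} is $J/(2\sum_k\alpha_k)$, and we drop this constant factor throughout. The assumptions are numbered as in \cite{MR}.

\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable and the pair $(A,Q)$ is detectable.
\end{assumption}
\begin{assumption}\label{a2}
$\mathcal R(G)\subseteq\mathcal R(B)$.
\end{assumption}
\begin{assumption}\label{a3}
$G'P_fG\ne0$.
\end{assumption}
\begin{assumption}\label{a4}
Both $Q$ and $P_f$ are positive definite.
\end{assumption}

\subsection{Dynamic Programming}

The value of the StDAR is $J_0(x_0)$, where $J_N(x)=x'P_fx$ and
\begin{equation}\label{bell}
J_k(x)=\min_u\max_{|w|^2\le\alpha_k}\big[c(x,u)+J_{k+1}(Ax+Bu+Gw)\big].
\end{equation}
By induction, each $J_k$ is finite, nonnegative, even, and convex. Since $R\succ0$, the minimizer is unique; it is the \emph{optimal control}. Applying it at every stage costs at most $J_0(x_0)$ against any admissible $\bw$. By convexity, the maximum is attained on the sphere $\W_k=\{w:|w|^2=\alpha_k\}$. An \emph{optimal disturbance} is a maximizer in $\W_k$ against the optimal control. An \emph{optimal play} is a trajectory from $x_0$ on which all moves are optimal.

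\subsection{The Multiplier Program}

For $\lambda\in\R^N$, put $\Pi_N=P_f$ and define, backward in $k$,
\begin{gather}
H_k=R+B'\Pi_{k+1}B,\qquad D_k=\lambda_kI-G'\Pi_{k+1}G,\notag\\
M_k=\begin{bmatrix}H_k&B'\Pi_{k+1}G\\G'\Pi_{k+1}B&-D_k\end{bmatrix},\qquad
\col{K_k}{L_k}=-M_k^\dagger\col{B'}{G'}\Pi_{k+1}A,\notag\\
\Pi_k=Q+A'\Pi_{k+1}A-A'\Pi_{k+1}\begin{bmatrix}B&G\end{bmatrix}M_k^\dagger\col{B'}{G'}\Pi_{k+1}A.\label{ric}
\end{gather}
Call $\lambda$ \emph{feasible from stage $k$} if $\lambda_j\ge|G'\Pi_{j+1}G|$ for all $j\ge k$. Let $\Lambda$ be the set of $\lambda$ feasible from stage $0$. The multiplier program is
\begin{equation}\label{prog}
U=\inf_{\lambda\in\Lambda}f(\lambda),\qquad f(\lambda)=x_0'\Pi_0x_0+\sum_k\alpha_k\lambda_k .
\end{equation}
In this notation, the main theorem of \cite{MR} reads as follows.

\begin{claim}[{\cite[Proposition~7]{MR}}]\label{claim}
Under Assumptions~\ref{a1}--\ref{a3}, the program \eqref{prog} is convex, and at its minimizer $\lambda^*$:
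\begin{enumerate}
\item Each $M_k$ is invertible, and the optimal control is $u_k^*=K_kx_k$.
\item The optimal disturbances are the solutions $w\in\W_k$ of
\begin{equation}\label{weq}
D_kw=G'\Pi_{k+1}(Ax_k+Bu_k^*).
\end{equation}
\item $J_0(x_0)=U$.
\item $\Pi_k\succeq0$ for all $k$, and this holds throughout $\Lambda$.
\end{enumerate}
\end{claim}

\section{StDAR Solution}
\label{sec:sol}

\subsection{Two-stage Counterexample}

Two stages suffice to refute Claim~\ref{claim}, so its two-stage case \cite[Proposition~6]{MR} fails as well.

\begin{proposition}[Two-stage counterexample]\label{p:cex}
Let $N=2$, $\alpha_0=\alpha_1=1$, $Q=P_f=I$, $R=5$, and
\[
A=\begin{bmatrix}3&4\\4&-3\end{bmatrix},\qquad B=G=\col10,\qquad x_0=\frac1{25}\col4{-3}.
\]
Assumptions~\ref{a1}--\ref{a4} hold, and \eqref{prog} has the unique minimizer $\lambda^*=(26,5)$. Items 1--3 of Claim~\ref{claim} all fail:
\begin{enumerate}
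\item $K_0x_0=0$, whereas $u_0^*=-1/49$.
\item Equation \eqref{weq} has no solution at $k=0$.
\item $U=\frac1{25}+57$, whereas $J_0(x_0)=\frac1{25}+\frac{166}3-\frac{39}{4802}<56$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} The state $x_1$ has only one free coordinate, so both \eqref{bell} and \eqref{prog} can be solved explicitly. See Section~\ref{app:proofs} for the calculation.

\begin{remark}[The invalid step]
Step 2a of the two-stage proof in \cite{MR} minimizes the Lagrangian over the restricted range $\lambda_0\ge|G'\Pi_1G|$. On the ball $|w_0|^2\le\alpha_0$ this produces, in our scaling,
\[
\psi=c(x_0,u_0)+x_1'\Pi_1x_1+\alpha_1\lambda_1+|G'\Pi_1G|\,(\alpha_0-|w_0|^2).
\]
The minimax theorem applies to $\psi$ on the ball. The game, however, calls for the maximum of $\min_{\lambda_1}\psi$ over the sphere, and the last term can move the maximum into the interior. In Proposition~\ref{p:cex} with $u_0=0$, the values of $\min_{\lambda_1}\psi-\frac1{25}$ at $w_0=-1,0,1$ are $\frac{163}3$, $57$, and $\frac{169}3$.
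\end{remark}

\subsection{Finite Horizon Solution}

The next result is the corrected theorem. For fixed $x_0$, a \emph{policy} $\mu$ is a sequence of Borel maps $u_k=\mu_k(w_0,\dots,w_{k-1})$. This class includes every Borel state feedback.

\begin{proposition}[Corrected finite horizon theorem]\label{p:main}
Under Assumption~\ref{a2}, the following hold for every $N$ and $x_0$.
\begin{enumerate}
\item On $\Lambda$ we have $\Pi_k\succeq0$, and $M_k$ is invertible if and only if $\lambda_k>0$. The set $\Lambda$ is convex, $f$ is convex on it, and \eqref{prog} has a minimizer $\lambda^*$.
\item With the supremum taken over random sequences $\bw$ such that $\E|w_k|^2\le\alpha_k$ for all $k$,
\[
U=\min_\mu\,\sup_{\bw}\ \E J(x_0,\bu,\bw).
\]
The feedback $u_k=K_kx_k$ computed at $\lambda^*$ attains the minimum.
\item The same feedback costs at most $U$ against every admissible $\bw$, and
\[
\frac2\pi\,U\le J_0(x_0)\le U .
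\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Completing squares gives an identity for $J$, from which the upper bounds can be read. For the lower bounds, add centered noise to the disturbance $L_kx_k$. Differentiating the identity in $\bu$ shows that $K_kx_k$ is the best causal reply. Differentiating it in $\lambda$ shows how to choose the noise so that $\E|w_k|^2=\alpha_k$. Replacing Gaussian variables by their signs then enforces the hard bounds and retains a fraction $2/\pi$ of the cost. Details are in Section~\ref{app:proofs}.

\medskip
We next determine when the cost formula of Claim~\ref{claim} is correct.

\begin{proposition}[Exactness]\label{p:exact}
Let Assumption~\ref{a2} hold, and evaluate all matrices at a minimizer $\lambda^*$ of \eqref{prog}. Then $J_0(x_0)=U$ if and only if there is a random sequence $\bw$ with finitely many values such that, along the trajectory with $u_k=K_kx_k$,
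\begin{equation}\label{crit}
w_k\in\W_k,\qquad D_k(w_k-L_kx_k)=0,\qquad \E[w_k\mid w_0,\dots,w_{k-1}]=L_kx_k
\end{equation}
for all $k$. In that case, on every optimal play the control is $K_kx_k$ and the disturbance solves \eqref{weq}.
\end{proposition}

\begin{corollary}[Exact cases]\label{c:exact}
Under Assumptions~\ref{a2} and~\ref{a3}, $J_0(x_0)=U$ in each of the following cases: (a) $D_k\succ0$ for all $k$ at $\lambda^*$; (b) $N=1$; (c) $n=1$.
\end{corollary}

In case (a), each $M_k$ is invertible and \eqref{weq} has just one solution, so all of Claim~\ref{claim} holds along the optimal play. When $D_k$ is singular, we do not assert that every solution of \eqref{weq} in $\W_k$ is optimal. Case (b) is the known one-stage duality recalled in the appendix of \cite{MR}.

\subsection{Policy and Implementation}

\begin{remark}[Online optimization]
Algorithm~1 of \cite{MR} solves \eqref{prog} again at each stage, from the current state and over the remaining horizon. In Proposition~\ref{p:cex} it starts with $u_0=0$, so it is not optimal. Under Assumption~\ref{a2} it does have a guarantee. Let $U_k(x)$ be the value of the program solved at stage $k$, with $U_N=J_N$. For the gain computed at $x$, identity \eqref{step} below gives
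\[
c(x,K_kx)+U_{k+1}(x^+)\le U_k(x)\qquad\text{whenever }|w|^2\le\alpha_k.
\]
The worst-case cost of the algorithm is therefore at most $U\le\frac\pi2J_0(x_0)$.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Scalar Systems}

The finite horizon examples of \cite{MR} have $n=1$. Corollary~\ref{c:exact} covers them, so they cannot reveal a gap. The invertibility assertion of Claim~\ref{claim} can fail even for $n=1$. With $A=Q=0$, $B=G=R=P_f=1$, and $N=2$, Assumptions~\ref{a1}--\ref{a3} hold, but $\lambda^*=(0,1)$ and $M_0=\operatorname{diag}(1,0)$. This is why \eqref{ric} uses a pseudoinverse.

\subsection{A Worst-case Family}

A shift register with expensive control stores the whole disturbance sequence in its final state. It therefore reproduces Grothendieck's extremal example.

\begin{proposition}[Sharpness]\label{p:sharp}
For every $\delta>0$ there is an instance satisfying Assumptions~\ref{a1}--\ref{a3}, with $m=q=1$ and $x_0=0$, for which $J_0(x_0)<(2/\pi+\delta)U$.
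\end{proposition}

The state dimension and the horizon of this instance depend on $\delta$.

\section{Summary}
\label{sec:end}

The multiplier program of \cite{MR} does not solve the StDAR in general. When $\mathcal R(G)\subseteq\mathcal R(B)$, it is convex and solves the mean square version of the game. For the original game it then gives a cost bound and a controller within the sharp factor $\pi/2$ of optimal. The bound is exact precisely when condition \eqref{crit} can be met.

\section{Appendix}

Two lemmas precede the main proofs, and Assumption~\ref{a2} is in force for both. The first is the usual completion of squares for linear quadratic games \cite{BB}. Its invertibility argument follows \cite{MR}.

\begin{lemma}[Completion of squares]\label{l:sq}
Let $\lambda$ be feasible from stage $k$. Then $\Pi_k\succeq0$, and $M_k$ is invertible if and only if $\lambda_k>0$. For all $x,u,w$, with $v=u-K_kx$ and $e=w-L_kx$,
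\begin{equation}\label{step}
c(x,u)+(x^+)'\Pi_{k+1}x^+-\lambda_k|w|^2=x'\Pi_kx+\col ve'M_k\col ve .
\end{equation}
\end{lemma}

\begin{proof}
By backward induction we may assume $\Pi_{k+1}\succeq0$, so that $H_k\succ0$ and $D_k\succeq0$.

Suppose $\lambda_k>0$ and $(u,w)$ is a null vector of $M_k$. Multiplying on the left by $(u',-w')$ gives $u'H_ku+w'D_kw=0$. Hence $u=0$ and $D_kw=0$, and the first block row gives $B'\Pi_{k+1}Gw=0$. Assumption~\ref{a2} then gives $G'\Pi_{k+1}Gw=0$, so $\lambda_kw=D_kw=0$. Thus $M_k$ is invertible. If instead $\lambda_k=0$, then $\Pi_{k+1}G=0$, $M_k=\operatorname{diag}(H_k,0)$, and $L_k=0$. In both cases
\begin{equation}\label{stat}
M_k\col{K_k}{L_k}=-\col{B'}{G'}\Pi_{k+1}A .
\end{equation}

The left side of \eqref{step} is a quadratic function of $(u,w)$ with quadratic part $M_k$. By \eqref{stat} it is stationary at $(K_kx,L_kx)$, and by \eqref{ric} its value there is $x'\Pi_kx$. This proves \eqref{step}. Setting $u=K_kx$ and $w=0$ in it gives $x'\Pi_kx\ge(L_kx)'D_kL_kx\ge0$.
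\end{proof}

For $\lambda\in\Lambda$, summing \eqref{step} along a trajectory from any initial state $x$ gives
\begin{equation}\label{sum}
J(x,\bu,\bw)=x'\Pi_0x+\sum_k\lambda_k|w_k|^2+\sum_k\col{v_k}{e_k}'M_k\col{v_k}{e_k}.
\end{equation}
The second lemma differentiates this identity, once in $\bu$ and once in $\lambda$.

\begin{lemma}[Centered perturbations]\label{l:var}
Let $\lambda\in\Lambda$, and let $\F_0\subseteq\dots\subseteq\F_N$ be $\sigma$-fields. Let $\gamma$ be an $\F_0$-measurable scalar with $\E\gamma^2=1$. Let $\bar e_k$ be square integrable and $\F_{k+1}$-measurable, with $\E[\bar e_k\mid\F_k]=0$ and covariance $S_k$. Generate a trajectory by
\[
\bar x_0=\gamma x_0,\qquad\bar u_k=K_k\bar x_k,\qquad\bar w_k=L_k\bar x_k+\bar e_k .
\]
\begin{enumerate}
\item If each $u_k$ is square integrable and $\F_k$-measurable, then
\[
\E J(\gamma x_0,\bu,\bar\bw)\ge f(\lambda)+\sum_k\lambda_k\big(\E|\bar w_k|^2-\alpha_k\big)-\sum_k\tr(S_kD_k).
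\]
\item If every $\lambda_k$ is positive, then the recursion is smooth near $\lambda$, and for each $j$
\[
\partial_jf(\lambda)=\alpha_j-\E|\bar w_j|^2+\sum_k\tr(S_k\,\partial_jD_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Hold the sequence $\bar\bw$ fixed and apply the control $\bar\bu+\theta(\bu-\bar\bu)$. Then $(v_k,e_k)=(0,\bar e_k)+\theta\xi_k$, where $\xi_k$ is linear in $u_0-\bar u_0,\dots,u_k-\bar u_k$ and hence $\F_k$-measurable. Since $\E[\bar e_k\mid\F_k]=0$, the expectation of \eqref{sum} has no term linear in $\theta$. It is convex in $\theta$ because $J$ is convex. So its value at $\theta=1$ is at least its value at $\theta=0$, which is the stated bound.

(2) All $M_k$ are invertible at $\lambda$. By backward induction they are smooth and invertible on a neighborhood of $\lambda$ in $\R^N$, so \eqref{stat} and \eqref{sum} hold there. Hold the whole trajectory fixed and apply $\partial_j$ to \eqref{sum}:
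\[
0=\gamma^2x_0'(\partial_j\Pi_0)x_0+|\bar w_j|^2-\sum_k\bar e_k'(\partial_jD_k)\bar e_k
-2\sum_k\col0{\bar e_k}'M_k\col{\partial_jK_k}{\partial_jL_k}\bar x_k .
\]
Now take expectations. The last sum contributes zero because $\bar x_k$ is $\F_k$-measurable.
\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{p:cex}]
The pair $(A,B)$ is controllable, and the other assumptions are immediate. Note that $A'A=25I$, $Ax_0=(0,1)'$, and $|x_0|^2=\frac1{25}$.

\emph{The game.} Put $s=u_0+w_0$. Then $x_1=(s,1)'$ and $Ax_1=(3s+4,\,4s-3)'$. For $a\ge\frac15$,
\[
\min_u\big[5u^2+(|a+u|+1)^2\big]=\tfrac56(a+1)^2 .
\]
Indeed, dropping the absolute value gives a lower bound whose minimizer $u=-(a+1)/6$ satisfies $a+u\ge0$. Hence, for $s\ge-\frac54$,
\[
J_1(x_1)=s^2+1+(4s-3)^2+\tfrac56(3s+5)^2=\tfrac{49}2s^2+s+\tfrac{185}6 .
\]
For $|u_0|\le\frac14$, maximizing over $w_0=\pm1$ shows that the function minimized in \eqref{bell} at $k=0$ equals
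\[
\tfrac1{25}+\tfrac{166}3+\tfrac{59}2u_0^2+u_0+|49u_0+1| .
\]
Its one-sided derivatives at $u_0=-\frac1{49}$ are $-\frac{10}{49}\pm49$. This point is a strict local minimizer, and by convexity the global one. Substitution gives the stated value of $J_0(x_0)$.

\emph{The program.} For $\lambda_1\ge1$, the recursion \eqref{ric} gives
\[
\Pi_1=26I+t\begin{bmatrix}9&12\\12&16\end{bmatrix},\qquad
t=\frac{5-\lambda_1}{6\lambda_1-5}\in\big(-\tfrac16,4\big],\qquad
\lambda_1=5-\frac{25t}{1+6t}.
\]
The remaining constraint is $\lambda_0\ge p$, where $p=26+9t>5$. A second step of \eqref{ric} gives
\[
f(\lambda)=\tfrac1{25}+26+16t-144t^2\,\frac{\lambda_0-5}{p(\lambda_0-5)+5\lambda_0}+\lambda_0+\lambda_1 .
\]
The fraction multiplying $144t^2$ is at most $1/p$, so
\[
f(\lambda)\ge\tfrac1{25}+57+(\lambda_0-p)+t^2\Big(\frac{150}{1+6t}-\frac{144}{26+9t}\Big).
\]
The last bracket is positive because $0<1+6t<26+9t$. Thus $f\ge\frac1{25}+57$, with equality exactly when $t=0$ and $\lambda_0=26$.

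At this minimizer $\Pi_1=26I$ and $D_0=0$. Since $B'\Pi_1Ax_0=G'\Pi_1Ax_0=0$, we get $K_0x_0=0$. Equation \eqref{weq} at $k=0$ reads $0=-\frac{26}{49}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
\emph{Convexity and existence.} Lemma~\ref{l:sq} gives the assertions on $\Pi_k$ and $M_k$. For convexity we use the argument of \cite{MR}, with infinite values allowed so that it covers $\Lambda$ too. Let $F_k(x,\lambda)=x'\Pi_kx$ if $\lambda$ is feasible from stage $k$, and $F_k=+\infty$ otherwise. Then $F_N=x'P_fx$ and
\begin{equation}\label{infsup}
F_k(x,\lambda)=\inf_u\sup_{w\in\R^q}\big[c(x,u)-\lambda_k|w|^2+F_{k+1}(x^+,\lambda)\big].
\end{equation}
For feasible $\lambda$, take $v=0$ in \eqref{step} to get one inequality and $e=0$ to get the other. For infeasible $\lambda$, the supremum is infinite for every $u$.

If $F_{k+1}$ is convex and lower semicontinuous, so is the supremum as a function of $(x,u,\lambda)$. Taking $w=0$ shows that the supremum is at least $u'Ru$, so minimizing over $u$ preserves both properties. Hence $f$, extended by $+\infty$ outside $\Lambda$, is convex and lower semicontinuous. Its domain $\Lambda$ is therefore convex. It is nonempty, since the $\lambda_k$ can be chosen backward. On $\Lambda$ we have $\lambda_k\ge0$ and $f\ge\sum_k\alpha_k\lambda_k$, so the minimum is attained.

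\emph{Upper bounds.} At $\lambda^*$ and with $u_k=K_kx_k$, identity \eqref{sum} gives
\[
J(x_0,\bu,\bw)\le U+\sum_k\lambda_k^*\big(|w_k|^2-\alpha_k\big).
\]
This proves the upper bounds in items 2 and 3.

\emph{A nearly worst Gaussian disturbance.} We obtain the noise covariances from a logarithmic barrier, as one obtains dual points in interior point methods \cite[Ch.~11]{BV}. Fix $\varepsilon>0$ and consider
\[
f_\varepsilon=f-\varepsilon\sum_k\log\det D_k
\]
on the nonempty open set of $\lambda\in\Lambda$ with all $D_k\succ0$.

This function has a minimizer. Since $D_k\preceq\lambda_kI$, we have $f_\varepsilon\ge\sum_k(\alpha_k\lambda_k-\varepsilon q\log\lambda_k)$. So on a sublevel set, $\lambda$ and all $D_k$ are bounded. Since $f\ge0$, the sum $\sum_k\log\det D_k$ is bounded below there, and hence $D_k\succeq\eta I$ for some $\eta>0$. At a limit point of the sublevel set, backward induction with Lemma~\ref{l:sq} shows that $D_k\succeq\eta I$, that $M_k$ is invertible, and that $\Pi_k$ is continuous. Sublevel sets are therefore compact.

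At a minimizer of $f_\varepsilon$ we have $\partial_jf=\varepsilon\sum_k\tr(D_k^{-1}\partial_jD_k)$. Apply Lemma~\ref{l:var} at this point, with independent centered Gaussian vectors $\bar e_k$ of covariance $S_k=\varepsilon D_k^{-1}$. Let $\gamma$ be either $1$ or an independent standard normal variable, and let $\F_k=\sigma(\gamma,\bar e_0,\dots,\bar e_{k-1})$. Part 2 of the lemma, followed by part 1, gives
\begin{equation}\label{low}
\E|\bar w_k|^2=\alpha_k\ \text{ for all }k,\qquad
\E J(\gamma x_0,\bu,\bar\bw)\ge U-\varepsilon Nq
\end{equation}
whenever each $u_k$ is square integrable and $\F_k$-measurable.

\emph{Lower bound in item 2.} Take $\gamma=1$. Against $\bar\bw$, every policy produces $\F_k$-measurable controls. If they are not square integrable, the expected cost is infinite because $R\succ0$. Otherwise \eqref{low} applies. Let $\varepsilon\to0$.

\emph{Lower bound in item 3.} Take $\gamma$ standard normal, and let $\mathcal H\subset L^2$ be the linear span of $\gamma$ and the entries of all $\bar e_k$. The vector $\bar w_k$ has entries in $\mathcal H$, and its covariance is at least $S_k\succ0$. In an orthonormal eigenbasis $(b_{ki})_i$ of that covariance, write
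\[
\bar w_k=\sum_i\sigma_{ki}\,g_{ki}\,b_{ki}
\qquad\text{and define}\qquad
\hat w_k=\sum_i\sigma_{ki}\sgn(g_{ki})\,b_{ki},
\]
where each $g_{ki}\in\mathcal H$ is standard normal. Almost surely $|\hat w_k|^2=\sum_i\sigma_{ki}^2=\alpha_k$, and $\hat w_k$ is a function of $\bar w_k$.

Run the optimal control of \eqref{bell} against $\hat\bw$ from the initial state $\sgn(\gamma)x_0$. The resulting control $\hat u_k$ is $\F_k$-measurable and takes finitely many values. Since $J_0$ is even, the cost is at most $J_0(x_0)$.

Let $\mathcal P$ be the orthogonal projection of $L^2$ onto $\mathcal H$, applied entrywise, and put $\kappa=\sqrt{2/\pi}$. We use three facts.
\begin{itemize}
\item If $g\in\mathcal H$ is standard normal, then $\mathcal P\sgn(g)=\kappa g$. Indeed, $\E|g|=\kappa$, and the elements of $\mathcal H$ orthogonal to $g$ are centered and independent of $g$.
\item $\mathcal P\hat u_k$ is $\F_k$-measurable. Indeed, for $j\ge k$ the entries of $\bar e_j$ are orthogonal to $L^2(\F_k)$, so $\mathcal P\hat u_k$ is linear in $\gamma,\bar e_0,\dots,\bar e_{k-1}$.
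\item Applying $\mathcal P$ to all arguments of $J$ cannot increase $\E J$, because $J$ is a sum of squares of linear forms in those arguments.
\end{itemize}
Together with \eqref{low}, they give
\[
J_0(x_0)\ge\E J\big(\sgn(\gamma)x_0,\hat\bu,\hat\bw\big)
\ge\kappa^2\,\E J\big(\gamma x_0,\kappa^{-1}\mathcal P\hat\bu,\bar\bw\big)
\ge\frac2\pi\,(U-\varepsilon Nq).
\]
Let $\varepsilon\to0$.
\end{proof}

For the next two proofs, put $\phi_k(x)=x'\Pi_kx+\sum_{j\ge k}\alpha_j\lambda_j$ whenever $\lambda$ is feasible from stage $k$. For $w\in\W_k$, identity \eqref{step} becomes
\begin{equation}\label{sph}
c(x,u)+\phi_{k+1}(x^+)=\phi_k(x)+v'H_kv+2v'B'\Pi_{k+1}Ge-e'D_ke .
\end{equation}
Taking $v=0$ shows by induction that $J_k\le\phi_k$.

\begin{proof}[Proof of Proposition~\ref{p:exact}]
\emph{Sufficiency.} Given \eqref{crit}, apply Lemma~\ref{l:var}(1) with $\gamma=1$, $\F_k=\sigma(w_0,\dots,w_{k-1})$, and $\bar e_k=w_k-L_kx_k$. It shows that the optimal control of \eqref{bell} has expected cost at least $U$ against this admissible $\bw$. Hence $J_0(x_0)\ge U$, and equality follows.

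\emph{Optimal plays.} Suppose $J_k(x)=\phi_k(x)$. By \eqref{sph}, the control $u=K_kx$ gives
\[
c(x,u)+J_{k+1}(x^+)\le c(x,u)+\phi_{k+1}(x^+)=J_k(x)-e'D_ke\qquad(w\in\W_k).
\]
So $K_kx$ is the optimal control, and every optimal disturbance satisfies $D_ke=0$ and $J_{k+1}(x^+)=\phi_{k+1}(x^+)$. By the second block row of \eqref{stat}, the equation $D_ke=0$ is \eqref{weq}. If $J_0(x_0)=U$, these conclusions therefore propagate along every optimal play.

\emph{Necessity.} Still assuming $J_k(x)=\phi_k(x)$, let $Z$ be the compact set of vectors $e=w-L_kx$ with $w$ an optimal disturbance. It suffices to show that $0\in\conv Z$. We can then draw $e$ at each stage from finitely many points of $Z$ with mean zero, which gives \eqref{crit}.

If $\lambda_k^*=0$, then $\Pi_{k+1}G=0$ and $L_k=0$. The convex function $w\mapsto J_{k+1}(x^+)$ is bounded above on $\R^q$ by the constant $\phi_{k+1}(x^+)$, so it is constant. Thus $Z=\W_k$ and $0\in\conv Z$.

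If $\lambda_k^*>0$, let $d$ be the point of least norm in $\conv Z$, and suppose $d\ne0$. Then $D_kd=0$, and $d'e\ge|d|^2$ on $Z$. By Assumption~\ref{a2}, choose $h$ with $Bh=-Gd$. For $u=K_kx+\theta h$ and $w\in\W_k$, equation \eqref{sph} gives
\[
c(x,u)+J_{k+1}(x^+)\le J_k(x)+\theta^2h'H_kh-2\theta\lambda_k^*\,d'e .
\]
On the part of $\W_k$ where $d'e\ge|d|^2/2$, the left side is thus uniformly below $J_k(x)$ for small $\theta>0$. The compact part where $d'e\le|d|^2/2$ contains no optimal disturbance. There the left side is uniformly below $J_k(x)$ at $\theta=0$, and by continuity also for small $\theta$. This contradicts \eqref{bell}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exact}]
(a) The minimizer is interior, so the gradient of $f$ vanishes there. Lemma~\ref{l:var}(2) with $\gamma=1$ and $\bar e_k=0$ gives $|\bar w_k|^2=\alpha_k$. The deterministic sequence $\bar\bw$ satisfies \eqref{crit}.

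(b) Here $\Lambda=[\,|G'P_fG|,\infty)$ and $\lambda_0^*>0$. By (a), we may assume that $D_0$ is singular. Lemma~\ref{l:var}(2) gives $0\le\partial_0f=\alpha_0-|L_0x_0|^2$. A line through $L_0x_0$ in a null direction of $D_0$ therefore meets the ball $|w|^2\le\alpha_0$ in a segment, possibly a single point, that contains $L_0x_0$. Randomizing between its endpoints with mean $L_0x_0$ gives \eqref{crit}.

(c) We show by backward induction that for each $x$ there are multipliers, feasible from stage $k$, with $\phi_k(x)\le J_k(x)$. This is clear for $k=N$. For $k<N$, let $u$ be the optimal control at $x$, and put $y=Ax+Bu$ and $\rho=|G|\sqrt{\alpha_k}>0$. Since $J_{k+1}$ is even and convex on $\R$,
\[
J_k(x)=c(x,u)+J_{k+1}(|y|+\rho).
\]
Choose the later multipliers by the induction hypothesis at the state $|y|+\rho$. Then set $\lambda_k=\Pi_{k+1}|G|^2(1+|y|/\rho)$, which is feasible. For any $w$, with $\tau=|G||w|$,
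\[
(y+Gw)^2\le(|y|+\tau)^2=(|y|+\rho)^2+\Big(1+\frac{|y|}\rho\Big)(\tau^2-\rho^2)-\frac{|y|}\rho(\tau-\rho)^2 .
\]
Hence $\Pi_{k+1}(y+Gw)^2-\lambda_k|w|^2\le\Pi_{k+1}(|y|+\rho)^2-\lambda_k\alpha_k$. By \eqref{infsup},
\[
\phi_k(x)\le c(x,u)+\phi_{k+1}(|y|+\rho)\le J_k(x).
\]
At $k=0$ this gives $U\le J_0(x_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $g$ be standard normal in $\R^d$, and put $\beta_d=\E(|g_1|/|g|)$. Since $|g|$ and $g/|g|$ are independent, $\beta_d\,\E|g|=\sqrt{2/\pi}$. Since $\E|g|/\sqrt d\to1$, it follows that $d(\beta_d+1/d)^2\to2/\pi$ as $d\to\infty$.

For fixed $d$, choose $N$ and unit vectors $a_1,\dots,a_N\in\R^d$ such that
\[
\frac1N\sum_{i=1}^N|a_i'z|\le\beta_d+\frac1d\qquad\text{for all unit vectors }z.
\]
A large independent uniform sample from the sphere has this property with positive probability. To see this, apply the law of large numbers on a finite $1/(2d)$-net, and note that the left side is $1$-Lipschitz in $z$.

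Let $n=N$, and let $A$ have ones on its subdiagonal and zeros elsewhere. Put $B=G=(1,0,\dots,0)'$, $Q=0$, $R=r>0$, $(P_f)_{ij}=a_i'a_j$, $\alpha_k=1$, and $x_0=0$. Assumptions~\ref{a1}--\ref{a3} hold because $A$ is nilpotent, $B=G$, and $G'P_fG=1$. The final state is $x_N=\tilde u+\tilde w$, where $\tilde u_i=u_{N-i}$ and $\tilde w_i=w_{N-i}$. The control $\bu=0$ shows that
\[
J_0(0)\le\max_{|s_i|\le1}\Big|\sum_is_ia_i\Big|^2
=\max_{|z|=1}\Big(\sum_i|a_i'z|\Big)^2\le N^2(\beta_d+1/d)^2 .
\]

Now take $\tilde w_i=a_i'g$. Then $\E w_k^2=1$, and $\tilde w$ has covariance $P_f$. Using $|\tilde u|^2\ge\tilde u'P_f\tilde u/|P_f|$ and minimizing over $\tilde u$, we find that every control satisfies
\[
J=r|\tilde u|^2+(\tilde u+\tilde w)'P_f(\tilde u+\tilde w)\ge\frac r{r+|P_f|}\,\tilde w'P_f\tilde w .
\]
The matrix $P_f$ has trace $N$ and rank at most $d$, so $\E\,\tilde w'P_f\tilde w=\tr P_f^2\ge N^2/d$. Item 2 of Proposition~\ref{p:main} now yields
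\[
\frac{J_0(0)}U\le\Big(1+\frac{|P_f|}r\Big)\,d\,(\beta_d+1/d)^2 .
\]
Choose $d$ large, and then $r$ large.
\end{proof}

\end{document}
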